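# Separating Learning from Preferences in Natural Experiments: Identification in the Fudenberg–Levine Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the treatment is a success or a failure, it changes what agents believe about the return to effort. Fudenberg and Levine showed that regression discontinuity and difference-in-differences then estimate the sum of a preference effect and a learning effect. We show that in their linear-quadratic model, where agents entertain two values for the effectiveness of effort, the data from either design identify the two effects separately, along with the joint distribution of costs and priors. Beyond the model's functional forms, no parameter or noise distribution need be known. We require that costs and priors have a density, that initial efforts be bounded away from their limits, and that two knife-edge cases be excluded. For regression discontinuity, effort must truly affect the score, and observations away from the cutoff are needed. Given a priori bounds on the model, both effects can be consistently estimated. With three values of effectiveness and unrestricted priors, identification fails. If instead the prior variance is an unknown smooth function of the prior mean, then under similar regularity conditions difference-in-differences data leave at most two values of the preference effect.

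## 1. Introduction

A natural experiment is most useful for policy when its effect would survive a change in what the subjects know. Fudenberg and Levine [6] point out that this can fail when subjects work to obtain the treatment. A student who is admitted to a college may find effort cheaper afterwards, which is a *preference effect*. She may also conclude that effort pays, which is a *learning effect*. Only the first would remain among well-informed students.¹

Their main results, Theorems 3–5, say that regression discontinuity and difference-in-differences each estimate the preference effect $PE$ plus a weighted average learning effect $WA\ell E$. The second term is positive, and has an upper bound that depends on the agents' unobserved priors.² They conclude that the two effects are not separately identified. In particular, a positive estimate need not reveal the sign of $PE$.

This paper replaces their bounds with point identification, using the same model and the same observed variables. The two standard estimators use only means. We show that the full distribution of the data determines $PE$, $WA\ell E$, and the joint distribution of costs and priors. The result requires that costs and priors have a density and that initial efforts be bounded away from 0 and 1. It excludes ties for the highest effort, and two special values of the prior of the hardest-working type. For regression discontinuity it also requires that effort have some effect on the score.

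The idea is that agents who exert the same effort run the same experiment. As their priors vary, their responses to success and to failure trace out a loop of a cubic curve. The loop closes at the point corresponding to an agent who is certain and so learns nothing, and at that point the treatment effect equals $PE$. The population need not contain anyone who is even close to certain, because any arc of the cubic determines the rest of it.

There are two obstacles to using this idea. The first is that effort is observed with noise of unknown distribution. Here we build on the errors-in-variables literature, from Geary's [9] use of mixed cumulants to Schennach and Hu [16]. The closest result is that of Gassiat, Le Corff and Lehéricy [8], who recover a signal with suitably dependent coordinates when the noise has independent coordinates. Capitao-Miniconi, Gassiat and Lehéricy [2] give geometric conditions on the support under which that result applies. We prove a version of their argument that also handles a score truncated at the cutoff.³

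The second obstacle is that no agent both succeeds and fails, so we see only the two marginals of a distribution on the loop. Heckman, Smith and Clements [10] study assumptions, such as perfect positive or negative dependence of ranks, that link the marginals. In our setting the model implies perfect dependence among the hardest-working agents, but it can have either sign. Our main technical result is that only one sign is compatible with Bayes' law.

Bunting, Diegert and Maurel [1] also identify learning models without data on beliefs. They use longer panels in which outcomes have a linear factor structure. Here the outcome depends on the belief itself, and there are two real-valued observations per agent.

Section 2 presents the model and the geometry of learning. Section 3 proves identification and consistency, and Section 4 illustrates the results. Section 5 shows that data near the cutoff are not enough, and examines other specifications of beliefs.

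¹ Chassang, Padró i Miquel and Snowberg [3] and Hennessy [11] study other ways in which subjects' beliefs affect the interpretation of experiments.

² Theorem numbers for [6] refer to the 2019 working paper.

³ Eckles et al. [5] exploit noise in the score when its distribution is known.

## 2. Theoretical Framework

### *2.1. The Model*

We use the model of [6] and suppress the agent's label. In periods $t=1,2$ an agent picks an effort $e_t\in[0,1]$. This yields an outcome $y_t=e_t+\epsilon_t$ and a score $x_t=\gamma e_t+\omega_t$, where $\gamma\in[0,1]$ and $\omega_t$ has cdf $F$. She succeeds if her score is positive. We write $e,x,\omega$ for the first-period variables. The treatment is $D=1\{x>0\}$, and it is the only news about $\gamma$ that she receives.

The agent thinks that $\gamma$ is either $\underline\gamma$ or $\overline\gamma$, where $0\le\underline\gamma<\overline\gamma\le1$, and her prior on $\overline\gamma$ is $p\in(0,1)$. The true $\gamma$ need not equal either value. In each period she maximizes her current probability of success plus $U(e_t)-c_te_t$. Agents differ in $p$ and in their initial cost $c=c_1$.

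**Assumption.** ***(Linear-Quadratic with Limited Heterogeneity)***

**a.** $U(e_t)=u(e_t-e_t^2/2)$ with $u>0$.

**b.** $F(\omega)=F_0+f\omega$ on $[-1,0]$, with $0<f<F_0<1$.⁴

**c.** $f\overline\gamma<c_t<u+f\underline\gamma$.

**d.** $c_2=c+\mathcal C(D)+\epsilon$. The shocks $\omega_t,\epsilon_t,\epsilon$ are independent of each other and of $(c,p)$, and $\epsilon_t$ and $\epsilon$ have mean zero.

⁴ We add $F_0<1$, without which the upper bound in [6] is infinite.

### *2.2. Learning and Optimal Effort*

Let $a=1-F_0$, so that effort $e$ succeeds with probability $a+f\gamma e$. Let $b$ and $v$ be the agent's prior mean and variance of $f\gamma$. As in Theorem 1 of [6], her optimal effort is interior, and the first-order condition gives

$$e=1+(b-c)/u.$$

She expects to succeed with probability $\pi=a+be$. By Bayes' law her posterior mean of $f\gamma$ is $b+ve/\pi$ after success and $b-ve/(1-\pi)$ after failure. Set $\theta_d=-\mathcal C(d)/u$ and $\eta=\epsilon_2-\epsilon/u$. Then $y_2=W_D+\eta$, where

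$$W_1=e+\theta_1+A,\qquad W_0=e+\theta_0-B,\qquad A=\frac{ve}{u\pi},\qquad B=\frac{ve}{u(1-\pi)}.\tag{1}$$

The preference effect is $PE=\theta_1-\theta_0$, and the agent's learning effect is $A+B$. Since $(c,p)\mapsto(e,p)$ is an affine bijection, we refer to either pair as her *type*.

Now hold $e$ fixed and let $p$ vary. Write $l=a+f\underline\gamma e$, $h=a+f\overline\gamma e$ and $K=1/(ue)$. Because $ve^2=(\pi-l)(h-\pi)$, the point $(X,Y)=(W_1,-W_0)$ satisfies

$$X=X^\circ+K\frac{(\pi-l)(h-\pi)}{\pi},\qquad Y=Y^\circ+K\frac{(\pi-l)(h-\pi)}{1-\pi},\qquad \pi\in[l,h],\tag{2}$$

with $(X^\circ,Y^\circ)=(e+\theta_1,-e-\theta_0)$. We call any curve of the form (2) with $K>0$ and $0<l<h<1$ a *loop*, and call $(X^\circ,Y^\circ)$ its *node*. The coordinates of the node add up to $PE$. Our first result is that any piece of a loop reveals its node.

**Theorem 1.** *Write $A=X-X^\circ$ and $B=Y-Y^\circ$.*

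1. *The loop lies on the cubic $P=0$, where*
$$P=AB(A+B)-K\big((1-l)B-lA\big)\big(hA-(1-h)B\big).\tag{3}$$
*This cubic is irreducible, and the node is its only singular point.*
2. *If the cubics of two loops share infinitely many points, then the loops have the same $P$, the same node, and the same $K$, $l$ and $h$.*

*Proof.* Away from the node $\pi=B/(A+B)$, and substituting this into $A\pi=K(\pi-l)(h-\pi)$ gives $P=0$. The polynomial $P$ is the sum of a cubic form and a quadratic form with no common factor. In a nontrivial factorization one factor would be homogeneous and would divide both forms, so $P$ is irreducible.

Bézout's theorem says that plane curves of degrees $m$ and $n$ with no common component meet in at most $mn$ points, counting multiplicity (Fulton [7]). The node is singular. There is no other singular point, since a line through two of them would meet the cubic four times.

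For part 2, Bézout's theorem makes the two polynomials proportional, and they are equal because their cubic terms agree. Thus they have the same singular point. The quadratic form at that point vanishes on the lines $B=l(A+B)$ and $B=h(A+B)$, which determines $l$ and $h$, and then $K$. □

A *monotone arc* is the part of a loop corresponding to a closed interval of $\pi$ on which neither $dX/d\pi$ nor $dY/d\pi$ vanishes. Differentiating (2) shows that each derivative vanishes once. The corresponding prior odds $p/(1-p)=(\pi-l)/(h-\pi)$ are, respectively,

$$\sqrt{l/h}\qquad\text{and}\qquad\sqrt{(1-l)/(1-h)}.\tag{4}$$

The first is below 1 and the second above 1. Our second result is that on monotone arcs the marginal distributions are enough.

**Theorem 2.** *Let $\mu$ and $\mu'$ be probability measures on monotone arcs of two loops, with $\mu$ atomless. If they have the same $X$-marginal and the same $Y$-marginal, then the loops have the same node and the same $K$, $l$ and $h$.*

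Intuitively, there are two ways to match the marginals monotonically: highest with highest, or highest with lowest. If both loops use the same matching, they share an arc. The work lies in showing that the two matchings cannot both produce arcs of loops.

*Proof.* Trim each arc to the smallest one that carries its measure. The arcs are then the graphs of strictly monotone real-analytic bijections $T,T':I\to I^*$, where $I$ and $I^*$ are the convex hulls of the supports of the marginals. The analytic map $\varphi=(T')^{-1}\circ T$ of $I$ preserves the $X$-marginal, which has infinite support.

An increasing homeomorphism of $I$ that preserves a probability measure fixes every point of its support. Otherwise a neighborhood of such a point would have infinitely many disjoint images with the same positive mass.

Hence if $\varphi$ is increasing it has infinitely many fixed points, so by analyticity $T=T'$ and Theorem 1 applies. If $\varphi$ is decreasing, the same reasoning shows that $\varphi\circ\varphi$ is the identity. Lemma A in the Appendix shows that this is impossible. □

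## 3. The Econometrician's Problem

A *structure* $S$ specifies:

- the parameters $(u,f,a,\gamma,\underline\gamma,\overline\gamma,\theta_0,\theta_1)$;
- the distributions of $\omega$, $\epsilon_1$ and $\eta$;
- a distribution of types under which $e$ is bounded away from 0 and 1.⁵

The econometrician knows none of these. In the regression discontinuity design she observes $(x,y_2)$, and for this design we consider only structures with $\gamma>0$. In the difference-in-differences design she observes $(y_1,y_2,D)$. Two structures are *equivalent* in a design if they give her observations the same distribution.

In our notation, the weighted average learning effect of [6] is $\mathbb E[A+B]$ in the first design and $\mathbb E[A\mid D=1]+\mathbb E[B\mid D=0]$ in the second.

**Definition.** A structure is *regular* if:

**a.** The distribution of types has a density.

**b.** On its support, $e$ is maximized by a single type, the *top type*, and $W_1$ is also maximized by a single type.

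**c.** The prior odds of the top type differ from the two values in (4).

Condition (a) is also assumed in [6], while (b) and (c) exclude knife-edge cases. Condition (b) holds whenever some type has both the lowest cost and the highest prior, as with a rectangular support, because $e$ and $W_1$ are strictly decreasing in $c$ and strictly increasing in $p$. Costs and priors need not be independent.

⁵ To obtain a closed set of structures in Section 3.3, we let the data be defined by (1) whether or not the bounds on costs hold. Of $\omega$ we ask only that it have density $f$ on $(-1,0)$ and that $\Pr(\omega\ge0)=a$. For difference-in-differences we simply take $\Pr(D=1\mid e,p)=a+f\gamma e$. Enlarging the set of structures in this way only strengthens the identification result.

### *3.1. Removing the Noise*

For regression discontinuity, let $Z=\gamma e$ and let $\nu_d$ be the population distribution of $(Z,W_d)$. For difference-in-differences, let $Z=e$ and let $\nu_d$ be the distribution of $(Z,W_d)$ given $D=d$.

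The chance of success depends on the type only through $e$, and is bounded away from 0 and 1. So in both designs the support of $\nu_d$ is the image of the support of types, and the distribution of $W_d$ given $e$ under $\nu_d$ is the one in the population. Define

$$M_d(s,t)=\int\exp(sz+tw)\,d\nu_d(z,w),\qquad \Sigma=\operatorname{Var}_{\nu_1}Z+\operatorname{Var}_{\nu_1}W_1+\operatorname{Var}_{\nu_0}W_0 .$$

Write $\Phi$ for the characteristic function of $\eta$. Throughout, primes refer to a second structure.

#### *Regression Discontinuity*

Because $Z$ is bounded away from 0 and 1, for small $r$ every type has probability $fr$ of a score in $(0,r]$, and likewise of a score in $(-r,0]$. The data in these windows therefore determine $\mathbb EW_d$ and $k_d(t)=f\Phi(t)M_d(0,it)$.

For $s<0$ let $L_1(s)=\mathbb E[\exp(s\omega);\omega\ge0]$. Integrating separately over $(-Z,0)$ and $[0,\infty)$ gives

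$$\mathbb E[\exp(sx);x>0\mid e,p]=f\,\frac{\exp(sZ)-1}{s}+\exp(sZ)L_1(s).$$

It follows that

$$k_1(t)+s\,\mathbb E[\exp(sx+ity_2);x>0]=\big(f+sL_1(s)\big)\Phi(t)M_1(s,it).\tag{5}$$

In the same way, for $s>0$ and $L_0(s)=\mathbb E[\exp(s\omega);\omega<0]$,

$$k_0(t)-s\,\mathbb E[\exp(sx+ity_2);x\le0]=\big(f-sL_0(s)\big)\Phi(t)M_0(s,it).\tag{6}$$

#### *Difference-in-Differences*

Here the independence of the shocks gives

$$\mathbb E[\exp(isy_1+ity_2)\mid D=d]=\mathbb E[\exp(is\epsilon_1)]\,\Phi(t)M_d(is,it).\tag{7}$$

Thus in either design the data reveal $M_d$ up to a function of $s$ times a function of $t$. The next lemma, which adapts the arguments of [8] and [2], shows that a regular structure has already assigned as much variation as possible to noise.

**Lemma 1.** *Suppose that $S$ satisfies regularity condition (b) and that $S'$ is equivalent to $S$. Then $\Sigma'\ge\Sigma$. If $\Sigma'=\Sigma$, then $\nu_0'$ and $\nu_1'$ are obtained from $\nu_0$ and $\nu_1$ by adding the same constant to $Z$.*

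*Proof.* The ratio $R_d=M_d'/M_d$ is holomorphic and nonzero near the origin of $\mathbb C^2$, and is positive and real-analytic on $\mathbb R^2$. The factors multiplying $M_d$ in (5)–(7) are nonzero for small $s$ and $t$. So $R_d(s,it)$, or $R_d(is,it)$, is a function of $s$ times a function of $t$ on an open rectangle near the origin.

Therefore $\partial_s\partial_t\log R_d$ vanishes on that rectangle. By the identity theorem, applied one variable at a time, it vanishes near the origin, and hence on $\mathbb R^2$. Thus for real $s$ and $t$,

$$M_d'(s,t)=\alpha(s)\beta_d(t)M_d(s,t),\qquad \alpha(s)=R_d(s,0),\quad\beta_d(t)=R_d(0,t).$$

The function $\alpha$ does not depend on $d$. In the first design this is because $\nu_0$ and $\nu_1$ have the same $Z$-marginal, and in the second it follows from (7) at $t=0$.

The ratio $M_1(s,t)/M_1(0,t)$ is the moment generating function of $Z$ when $\nu_1$ is reweighted by $\exp(tw)$. As $t\to\infty$ it tends to $\exp(sz^*)$, where $z^*$ is the value of $Z$ for the type that maximizes $W_1$. Hence

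$$M_1'(s,t)/M_1'(0,t)\to\alpha(s)\exp(sz^*).$$

The functions on the left are moment generating functions of distributions on a fixed compact set. Passing to a weakly convergent subsequence shows that $\alpha$ is the moment generating function of a bounded random variable. Letting $s\to\infty$ instead, and using the uniqueness of the top type, gives the same conclusion for $\beta_0$ and $\beta_1$.

Consequently $\Sigma'-\Sigma$ is the sum of the variances of these three random variables. If it is zero, all three are constant. The two that are added to $W_0$ and $W_1$ are then zero, because the data determine the mean of $W_d$ under $\nu_d$. □

### *3.2. Identification*

We can now state the main result.

**Theorem 3.** *In either design, two equivalent regular structures have the same $PE$ and the same $WA\ell E$. They also have the same $u$, $a$, $\mathcal C(0)$, $\mathcal C(1)$, $f\gamma$, $f\underline\gamma$ and $f\overline\gamma$, and the same joint distribution of costs and priors.*

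*These conclusions also hold if $S$ is regular and $S'$ is any equivalent structure with $\Sigma'\le\Sigma$ whose priors are bounded away from 0 and 1.*

The second statement will be used for estimation. The proof looks first at agents whose effort is close to the maximum. Their priors are close together, so they lie on a monotone arc and Theorem 2 applies. Once the parameters are known, the priors of all the other agents can be recovered.

*Proof.* In both cases $\Sigma'=\Sigma$; for two regular structures, apply Lemma 1 in both directions. The lemma then provides an increasing affine map $e\mapsto e'$ that matches the supports and null sets of the two effort distributions. For almost every $e$ and each $d$, the distribution of $W_d$ given $e$ under $S$ equals that of $W_d'$ given $e'$ under $S'$.

*Step 1: $S'$ has a single top type.* If $S'$ is regular this holds by definition. In the other case, the support of $\nu_d'$ is a translate of that of $\nu_d$, so it has a single point that maximizes $Z$. Thus all types that maximize effort in $S'$ have the same $A$ and $B$. These are positive because priors are interior, and $\pi=B/(A+B)$ then determines the prior.

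*Step 2: the parameters agree.* Let $e^*$ be the highest effort in $S$. By compactness, as $e\to e^*$ the priors of the types with effort $e$ converge uniformly to the prior of the top type. The same is true in $S'$.

By regularity conditions (a) and (c), for almost every $e$ near $e^*$ the conditional distribution of $(W_1,-W_0)$ under $S$ is atomless and lies on a monotone arc. The ratio of the diameters of the supports of its two marginals tends to $|dX/dY|$ at the top type, which is positive and finite.

The same ratio arises under $S'$. If $dX/d\pi$ or $dY/d\pi$ vanished at the top type of $S'$, the other derivative would not, and by the mean value theorem the ratio would tend to 0 or $\infty$. So near the top the conditional distributions under $S'$ also lie on monotone arcs.

Theorem 2 now gives, for infinitely many $e$,

$$e+\theta_d=e'+\theta_d',\qquad ue=u'e',\qquad a+f\underline\gamma e=a'+f'\underline\gamma'e',\qquad a+f\overline\gamma e=a'+f'\overline\gamma'e'.$$

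The first equation shows that $e\mapsto e'$ has slope 1. The second then shows that $e'=e$ and $u'=u$. Therefore $\theta_d$, $\mathcal C(d)$, $a$, $f\underline\gamma$ and $f\overline\gamma$ agree.

The distribution of $e$ is the same as well; in the second design, average its two conditional distributions over $D$. Then $f\gamma$ agrees because $\Pr(D=1)=a+f\gamma\,\mathbb Ee$.

*Step 3: the priors agree.*⁶ Fix $e$ outside a null set, and let $\lambda=\log(p/(1-p))$. From (2),

$$A=\frac{K(h-l)^2}{l+h+2\sqrt{lh}\,\cosh(\lambda-\lambda_1)},\qquad \lambda_1=\tfrac12\log\frac lh .$$

So the distribution of $W_1$ given $e$ determines that of $|\lambda-\lambda_1|$. Symmetrically, the distribution of $W_0$ determines that of $|\lambda-\lambda_0|$, where $\lambda_0=\frac12\log\frac{1-l}{1-h}\ne\lambda_1$.

The difference between the conditional distributions of $\lambda$ under $S$ and $S'$ therefore changes sign under reflection about $\lambda_1$, and also under reflection about $\lambda_0$. Hence it is invariant under translation by $2(\lambda_0-\lambda_1)$. A finite signed measure on the line with this property is zero. Thus the type distributions agree, and so do $PE$ and $WA\ell E$. □

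⁶ Composing two involutions to show that a measure on a known curve is determined by two projections is a familiar device; see Jaming and Kellay [14].

### *3.3. Estimation*

For $m>2$, let $\Theta_m$ be the set of structures, regular or not, in which:

- $u$, $f$, $a$, $1-a-f$ and $\overline\gamma-\underline\gamma$ are at least $1/m$, as is $\gamma$ in the regression discontinuity design;
- $u$, $|\theta_0|$, $|\theta_1|$ and the second moments of $\omega$, $\epsilon_1$ and $\eta$ are at most $m$;
- the types $(e,p)$ lie in $[1/m,1-1/m]^2$.

Measure the distance between two distributions by the $L^2$ distance between their characteristic functions, using a standard normal weight. Given $n$ independent observations, let $\hat S_n$ minimize $\Sigma$ among the structures in $\Theta_m$ whose distribution of observations is within $n^{-1/4}$ of the empirical distribution. If there are none, let $\hat S_n$ be arbitrary.

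**Theorem 4.** *In either design, if the true structure is regular and belongs to $\Theta_m$, then the values of $PE$ and $WA\ell E$ at $\hat S_n$ converge in probability to their true values.*

The reason for minimizing $\Sigma$ is that an irregular structure might fit the data by treating some of the noise as heterogeneity. By Lemma 1, doing so raises $\Sigma$.

*Proof.* Give distributions the weak topology. The moment bounds ensure tightness and preserve zero means, so $\Theta_m$ is compact. The functions $\Sigma$, $PE$ and $WA\ell E$ are continuous on it. So is the distribution of the observations; in the first design this uses $\Pr(x=0)=0$. In particular, the minimizer exists when the feasible set is nonempty, and it can be selected measurably.

Let $S$ be the true structure and fix $\delta>0$. There is an $r>0$ such that, if $S'\in\Theta_m$ has $\Sigma'\le\Sigma$ and its distribution of observations is within $r$ of the true one, then both of its effects are within $\delta$ of the truth. If there were not, a convergent subsequence of counterexamples would contradict the second part of Theorem 3.

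The expected squared distance between the empirical and true distributions is at most $1/n$. So with probability at least $1-n^{-1/2}$ the true structure is feasible. In that event $\Sigma(\hat S_n)\le\Sigma$, and the distribution generated by $\hat S_n$ is within $2n^{-1/4}$ of the true one. This is less than $r$ for large $n$. □

## 4. Applications

### *4.1. A Reversal of Sign*

Let $a=0.3$, $f=0.4$, $u=1$, $\underline\gamma=0$ and $\gamma=\overline\gamma=1$. Let $(c,p)$ be uniform on $[0.6,0.8]\times[0.3,0.7]$, with no cost shock. Suppose that success makes effort more costly, with $\mathcal C(1)=0.04$ and $\mathcal C(0)=0$, so that $PE=-0.04$.

Every agent has $e\ge0.32$ and $v\ge0.0336$, so her learning effect is at least $4ve>0.043$. The treatment effect is therefore positive for every agent, and no subgroup displays the sign of $PE$. For regression discontinuity, the upper bound on $WA\ell E$ in Theorem 3 of [6] exceeds 2, so it leaves the sign open even if the priors are known.

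However, the structure is regular: the top type has odds $7/3$, while the values in (4) are about $0.72$ and $1.28$. By Theorem 3, either design identifies $PE=-0.04$.

### *4.2. State Violence and Education*

In Dell and Querubin's [4] study of bombing and Hoekstra's [12] study of college admission, the researcher sees a score and a later outcome. Our result shows that, if the model describes such a setting, observations outside the usual bandwidth carry information about how much of the discontinuity is due to learning. In Lyall's [15] study of indiscriminate shelling, effort plausibly had no effect on the treatment. This case is covered by our difference-in-differences result, which allows $\gamma=0$. We have not reanalyzed these data.

Because Theorem 3 identifies all of the coefficients in (1), it also identifies the treatment effect that would arise under any other distribution of priors, such as the one that would follow an information campaign.

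## 5. Discussion

### *5.1. Data Near the Cutoff*

Equations (5) and (6) use scores far from the cutoff. Without such observations the two effects cannot in general be separated.

**Theorem 5.** *There are two regular structures with $\gamma>0$ and different preference effects, and an $r>0$, such that the two distributions of $(x,y_2)$ agree on $\{|x|\le r\}$.*

*Proof.* Fix the parameters. At $p=0$ the map $(e,p)\mapsto(W_1,W_0)$ has Jacobian $-\partial(A+B)/\partial p\ne0$. So it is locally invertible around an interior type whose prior odds are positive but small, and below both values in (4). Let $(c,p)$ be uniform on a small rectangle around this type. The resulting structure is regular.

Now raise $\theta_1$ slightly, and move each type to the nearby type that leaves $(W_1,W_0)$ unchanged. The move is a diffeomorphism that is $C^1$-close to the identity. So $e$ and $W_1$ remain strictly monotone in the original $c$ and $p$, and the new structure is regular. Near the cutoff the score has density $f$ for every type, so the data there depend on the types only through the distributions of $W_1$ and $W_0$, which have not changed. □

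### *5.2. A Common Prior*

A common prior violates regularity condition (a), but $PE$ is identified within the class of structures that have a common prior and a density of costs. Condition (b) holds in this class, so Lemma 1 determines $W_1-W_0$ at infinitely many values of $Z$, up to a translation of $Z$. By (1), $W_1-W_0=PE+ve/(u\pi(1-\pi))$. This is a rational function of $Z$, so it is determined by those values. Since $b>0$, its limit at infinity is $PE$.

### *5.3. More Than Two Levels of Effectiveness*

Equation (1) holds for any prior on $[\underline\gamma,\overline\gamma]$. What can be identified then depends on whether the prior mean and variance vary separately.

Call a structure *one-dimensional* if $v=V(b)$ for some positive $C^2$ function $V$ on an open interval, which need not be known. The two-point model is the case $V(b)=(b-f\underline\gamma)(f\overline\gamma-b)$. A type is now a pair $(e,b)$. We call such a structure regular if:

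- the support of types is compact and is the closure of an open set;
- regularity conditions (a) and (b) hold;
- the product $(\partial A/\partial b)(\partial B/\partial b)$ is nonzero at the top type.

The sign of this product is the structure's *orientation*.

**Theorem 6.**

1. *Two regular one-dimensional structures that have the same orientation and are equivalent in the difference-in-differences design have the same $PE$. Hence within this class the data leave at most two values of $PE$.*
2. *Suppose instead that agents entertain three values of $\gamma$, and that their priors lie in a compact set of full-support distributions. For every $\delta$ close enough to zero there is a structure of the same kind with the same distribution of $(x,y_1,y_2,D)$ and with preference effect $PE+\delta$.*

*Proof.* (1) The proof of Lemma 1 did not use the form of $V$. The translation in that lemma is zero because $\epsilon_1$ has mean zero. So $\nu_d'=\nu_d$. The two structures then have the same $\Pr(D=1\mid e)$, and hence the same $a$.

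For $e$ near the maximum, $W_1$ and $W_0$ are monotonically related given $e$, in the same direction in both structures. The joint distributions of $(e,W_1,W_0)$ therefore agree there. Use the coordinates $A=W_1-e-\theta_1$ and $B=e+\theta_0-W_0$ of the first structure. Near its top type, each structure maps types into a $C^2$ surface that is a graph over $(e,A)$. Since the support of types is the closure of an open set, the two surfaces share an open piece $B=T(e,A)$.

Varying $e$ with $b$ fixed in (1), and using $\pi=B/(A+B)$, shows that this piece is tangent to the vector field $e\,\partial_e+N$, where

$$N(A,B)=(A+B)\left(\frac{aA}{B},\ \frac{(1-a)B}{A}\right).$$

It is likewise tangent to $e\,\partial_e+N'$, where $N'(A,B)=N(A-\delta_1,B-\delta_0)$, with $\delta_1=\theta_1'-\theta_1$ and $\delta_0=\theta_0-\theta_0'$. We must show that $PE'-PE=\delta_1+\delta_0$ is zero.

The difference $N-N'$ and the Lie bracket $[N,N']$ are also tangent to the surface. Neither has an $e$-component, so they are parallel, and $\Delta(A,B)=\det(N-N',[N,N'])$ vanishes on the surface.

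Suppose first that $\partial T/\partial e\neq0$ somewhere. Then the rational function $\Delta$ vanishes on an open set, and hence identically. If $\delta_0\ne0$, then $N'$ has no pole along $B=0$. Writing $N_2'$ for its second component, the coefficient of $B^{-2}$ in the expansion of $\Delta$ about $B=0$ is

$$aA^2\left(aA^2\,\frac{\partial N_2'}{\partial A}+(N_2')^2\right)\bigg|_{B=0}=\frac{a(1-a)\delta_0^2A^2}{(A-\delta_1)^2}\Big((1-a)(A-\delta_1-\delta_0)^2-aA^2\Big).$$

The last factor must be the zero polynomial, so $\delta_1+\delta_0=0$. The case $\delta_1\ne0$ is symmetric, and if both are zero there is nothing to prove.

Suppose next that $T$ does not depend on $e$. Then its graph is an integral curve of both $N$ and $N'$. By (1), varying $e$ with $b$ fixed traces out the hyperbola

$$\big(A-k(1-a)\big)(B+ka)=-k^2a(1-a),\qquad k=v/(ub)>0.$$

This shares an arc with the translate by $(\delta_1,\delta_0)$ of the corresponding hyperbola for some $k'>0$, so the two coincide. Comparing the right-hand sides gives $k'=k$, and comparing the centers gives $\delta_1=\delta_0=0$.

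(2) Raise $\theta_1$ by $\delta$. For each type keep $e$, and replace $(A,B)$ by $(A-\delta,B)$. By (1), this calls for the prior mean $b'=(\pi'-a)/e$ and variance $v'=u\pi'(A-\delta)/e$, where $\pi'=B/(A+B-\delta)$.

A distribution on three given points is determined by its mean and variance, and the full-support distributions correspond to an open set of such pairs. By compactness, for small $\delta$ every $(b',v')$ comes from a full-support prior, and these priors again form a compact set. Give the type the nearby cost $c'=b'+u(1-e)$. Then $(e,W_1,W_0)$ is unchanged, and so are the data. □

## 6. Conclusion

In the model of Fudenberg and Levine, Bayes' law restricts the responses to success and failure so tightly that, for regular structures, learning can be separated from a change in preferences without any data on beliefs. The result relies on the linear-quadratic form, on the independence of the shocks, and, as Theorem 6 shows, on a restriction on how beliefs differ across agents. We have proved consistency but no rate of convergence. The logarithmic rates for deconvolution in [8] suggest that very large samples may be needed unless more is assumed about the noise. We also leave open the knife-edge cases excluded by regularity, and whether the second value permitted by Theorem 6 can occur.

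## References

[1] Jackson Bunting, Paul Diegert, and Arnaud Maurel. Heterogeneity, uncertainty and learning: Semiparametric identification and estimation. arXiv:2402.08575, 2024.

[2] Jérémie Capitao-Miniconi, Élisabeth Gassiat, and Luc Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

[3] Sylvain Chassang, Gerard Padró i Miquel, and Erik Snowberg. Selective trials: A principal-agent approach to randomized controlled experiments. *American Economic Review*, 102(4):1279–1309, 2012.

[4] Melissa Dell and Pablo Querubin. Nation building through foreign intervention: Evidence from discontinuities in military strategies. *Quarterly Journal of Economics*, 133(2):701–764, 2018.

[5] Dean Eckles, Nikolaos Ignatiadis, Stefan Wager, and Han Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458, 2020.

[6] Drew Fudenberg and David K. Levine. Learning in games and the interpretation of natural experiments. *American Economic Journal: Microeconomics*, 14:353–377, 2022. Working paper version of 11/09/2019.

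[7] William Fulton. *Algebraic Curves*. Benjamin, 1969.

[8] Élisabeth Gassiat, Sylvain Le Corff, and Luc Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50(1):303–323, 2022.

[9] R. C. Geary. Inherent relations between random variables. *Proceedings of the Royal Irish Academy, Section A*, 47:63–76, 1942.

[10] James J. Heckman, Jeffrey Smith, and Nancy Clements. Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. *Review of Economic Studies*, 64(4):487–535, 1997.

[11] Christopher A. Hennessy. Learning from natural policy experiments when agents do too. Working paper, 2017.

[12] Mark Hoekstra. The effect of attending the flagship state university on earnings: A discontinuity-based approach. *Review of Economics and Statistics*, 91(4):717–724, 2009.

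[13] Ivan Izmestiev. Classification of flexible Kokotsakis polyhedra with quadrangular base. *International Mathematics Research Notices*, 2017(3):715–808, 2017.

[14] Philippe Jaming and Karim Kellay. A dynamical system approach to Heisenberg uniqueness pairs. *Journal d'Analyse Mathématique*, 134:273–301, 2018.

[15] Jason Lyall. Does indiscriminate violence incite insurgent attacks? Evidence from Chechnya. *Journal of Conflict Resolution*, 53:331–362, 2009.

[16] Susanne M. Schennach and Yingyao Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108(501):177–186, 2013.

## Appendix: Only One Matching Is Bayesian

**Lemma A.** *Let $T,T':I\to I^*$ be bijections between nondegenerate intervals, with $T$ increasing and $T'$ decreasing, whose graphs are monotone arcs of loops. Then $\varphi=(T')^{-1}\circ T$ is not an involution.*

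The proof continues the two arcs to complex values and compares their branch points and asymptotes. Izmestiev [13] uses a similar comparison of branch points for a closing problem in the theory of flexible polyhedra.

*Proof.* Suppose that $\varphi$ is an involution. Primes refer to the second loop. The hypotheses are unchanged if we exchange $X$ and $Y$, which amounts to replacing $\pi$ by $1-\pi$.

The decreasing map $\varphi$ has an interior fixed point, so the arcs meet at a point $Q$ that is interior to both, and in particular is not a node. Their tangents at $Q$ differ. By Theorem 1, $Q$ is a smooth point of each cubic, so $P\ne P'$. We will reach a contradiction by showing that $P=P'$.

*Step 1: coordinates.* Put $t=K\pi$, $\tau=K-t$, $G=K\sqrt{lh}$ and $J=K\sqrt{(1-l)(1-h)}$. The Cauchy–Schwarz inequality gives $G+J<K$. For suitable constants $\xi$ and $\zeta$, (2) becomes

$$X=\xi-t-G^2/t,\qquad Y=\zeta-\tau-J^2/\tau.\tag{8}$$

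The critical values of these two functions are $\xi\pm2G$ and $\zeta\pm2J$. The signs of the derivatives show that $t'>G'$ and $\tau'>J'$ on the decreasing arc. On the increasing arc $t>G$ or $\tau>J$. After exchanging $X$ and $Y$ if necessary, we may assume $t>G$.

Let $g=G^2/K$, $j=J^2/K$, $\bar X=X^\circ-j$ and $\bar Y=Y^\circ-g$. The coordinates $\tilde X=X-\bar X$ and $\tilde Y=Y-\bar Y$ are positive on the loop, and expanding (3) gives

$$P=\tilde X\tilde Y(\tilde X+\tilde Y-\sigma)+\rho_1\tilde X+\rho_2\tilde Y+\rho_0,\tag{9}$$

where

$$\sigma=K+g+j,\quad \rho_1=G^2\Big(1-\frac{J^2}{K^2}\Big)>0,\quad \rho_2=J^2\Big(1-\frac{G^2}{K^2}\Big)>0,\quad \rho_0=gj(g+j-K).$$

For large complex $X$, the quadratic $P(X,\cdot)$ has a *large root* $\Lambda(X)=-X+\chi+O(1/X)$, which is meromorphic at infinity, with $\chi=\sigma+\bar X+\bar Y$. It also has a *small root*, for which $\tilde X\tilde Y\to-\rho_1$. Dividing (9) by $\tilde X\tilde Y$ shows that along the small root

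$$Y\to\bar Y,\qquad X+\frac{\rho_1}{Y-\bar Y}\to H\equiv\bar X+\sigma+\frac{\rho_0}{\rho_1}.\tag{10}$$

*Step 2: a dichotomy.* Pair the points $(X_1,Y)$ and $(X_2,Y)$ of the two arcs that have the same height, so that $X_2=\varphi(X_1)$. Let $\tau$ and $\tau'$ be their parameters. We claim that at least one of the following holds:

(i) $\zeta=\zeta'$, $J=J'$, and $\tau\tau'=J^2$ along the arcs;

(ii) $\bar Y=\bar Y'$, $\rho_1=\rho_1'$, and $\chi+H=\chi'+H'$.

By (8), $\tau'$ solves $\tau'^2-(\zeta'-Y(\tau))\tau'+J'^2=0$. The discriminant is

$$\big(Y(\tau)-\zeta'-2J'\big)\big(Y(\tau)-\zeta'+2J'\big).$$

Its two factors have no common zero. So it is the square of a rational function of $\tau$ only if both of $\zeta'\pm2J'$ are critical values of $Y$, that is, only if $\zeta=\zeta'$ and $J=J'$. In that case the solutions are $\tau'=\tau$ and $\tau'=J^2/\tau$. In every other case the quadratic is irreducible, and each solution continues analytically to the other. Thus if (i) fails, the function $\tau'(\tau)$ defined by the arcs continues to a branch on which $\tau'/\tau\to1$ as $\tau\to\infty$.

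Because $\varphi$ is an involution, $T(X_2)=T'(X_1)$. So along the arcs the quadratics $P(X_2,\cdot)$ and $P'(X_1,\cdot)$ have a common root. Their resultant is a rational function of $(\tau,\tau')$, so it also vanishes on the branch just found. On that branch $X_1$, $X_2$ and $Y$ tend to infinity, and $Y=\Lambda(X_1)=\Lambda'(X_2)$. Hence $X_2=\psi(X_1)$, where

$$\psi(X)=(\Lambda')^{-1}(\Lambda(X))=X+\chi'-\chi+O(1/X).$$

For large $X_1$, the common root is either the large root of both quadratics or the small root of both. One of these cases occurs along a sequence $X_1\to\infty$.

In the first case $\psi(\psi(X_1))=X_1$ along the sequence, so $\psi\circ\psi$ is the identity. If $\psi$ were not the identity, then $\psi(X)-X$ would have a leading term $qX^{-n}$ with $q\neq0$ and $n\ge0$, and $\psi(\psi(X))-X$ would have leading term $2qX^{-n}$. So $\Lambda=\Lambda'$. Theorem 1 then gives $P=P'$, which has been excluded.

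In the second case, (10) gives $\bar Y=\bar Y'$. Denoting the common root by $Y^*$, it also gives

$$X_2-X_1+\frac{\rho_1-\rho_1'}{Y^*-\bar Y}\to H-H'.$$

Since $Y^*\to\bar Y$ and $X_2-X_1\to\chi'-\chi$, we obtain (ii). This proves the claim.

Now apply the claim with $X$ and $Y$ exchanged. The first alternative would require $G=G'$ and $tt'=G^2$, whereas $t>G$ and $t'>G'$. Therefore

$$\bar X=\bar X',\qquad\rho_2=\rho_2'.\tag{11}$$

*Step 3: alternative (ii) implies $P=P'$.* By (ii) and (11), $\rho_0-\rho_0'=2\rho_1(\sigma'-\sigma)$. So (9) gives

$$P-P'=(\sigma'-\sigma)(\tilde X\tilde Y+2\rho_1).$$

At $Q$ the left side is zero and the last factor is positive. Hence $\sigma'=\sigma$ and $P=P'$.

*Step 4: alternative (i) implies $P=P'$.* Here $X_1=r_1(\tau)$ and $X_2=r_2(\tau)$ are rational functions of degree two. The critical points of $r_1$ are $K\pm G$, which exceed $J$. Those of $r_2$ are $J^2/(K'\pm G')$, which are less than $J$. So $r_2$ is not a Möbius transformation of $r_1$, and by comparing degrees, $r_2\notin\mathbb C(r_1)$.

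The field $\mathbb C(\tau)$ has degree two over $\mathbb C(r_1)$. It is therefore generated by $r_1$ and $r_2$, so that $\tau=R(r_1(\tau),r_2(\tau))$ for some rational function $R$.

Let $\iota$ be the map $\varphi$ expressed in the parameter $\tau$ of the first arc. Then $r_1\circ\iota=r_2$, and because $\varphi$ is an involution, $r_2\circ\iota=r_1$. It follows that $\iota=R(r_2,r_1)$ is rational, and it has degree one because $r_1\circ\iota=r_2$.

Thus $r_1$ and $r_2$ have the same critical values, which means that $\xi=\xi'$ and $G=G'$. Since $J=J'$, (11) gives $K=K'$. As also $\zeta=\zeta'$, the two parametrizations (8) are identical, and $P=P'$. □
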